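# Minimax Regret for Every Team: Stochastic Bandits with Agents of Known Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner repeatedly assigns $A$ agents to distinct arms among $N$ Bernoulli arms, and each agent detects a success with a known probability, its *sensitivity*. For sensitivities $s_1\ge\dots\ge s_A$, Gordon, Rolf and Tambe bound the regret of their Min-Width algorithm by a quantity of order $(s_1/s_A)A\sqrt{NT\ln T}$. We determine the minimax expected regret of this problem up to universal constants, for every $A\le N$, every sensitivity vector, and every horizon $T$ above an explicit threshold. When $A\le N/2$, it is $\sqrt{NT\max_k ks_k}$. The difficulty is thus governed by the weak $\ell_1$ norm of the sensitivities, which can be much smaller than their sum. For larger teams we give an explicit formula, which vanishes when identical agents cover all the arms. The upper bound is attained by an anytime algorithm, Peel, that divides the sensitivities into layers and restricts the upper layers to shrinking shortlists of arms. We also prove high-probability bounds.

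## 1 Introduction

Multi-agent bandits model a planner who takes several actions at once while learning about the environment. In the model of Gordon, Rolf and Tambe [8], an agent of sensitivity $s_a$ who pulls an arm of mean $\mu_n$ earns a $\mathrm{Bern}(s_a\mu_n)$ reward. Their main theorem states that, with probability at least $1-\delta$, Min-Width has regret

$$R_T<A(N-1)+2\sqrt{2ANT\ln\frac{2NG(T,A)}{\delta}}\;\frac{s_1}{s_A},\qquad G(T,A)=\binom{T+A}{A}-1. \tag{1}$$

This bound diverges when a nearly blind agent joins the team. It also remains large when $N$ identical agents cover the $N$ arms, although every assignment is then optimal. We ask how the regret really depends on the team.

Let $S=\sum_a s_a$ and $w=\max_k ks_k$, so that $w\le S\le w\ln(eA)$. The team collects about $S$ useful observations per round, which suggests the rate $\sqrt{NST}$. This rate is attainable, but it is not optimal in general. We prove that the minimax expected regret is

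$$R_T^\star\asymp\Gamma\sqrt{wT/N}\qquad\text{whenever } wT\ge N\ln(eN),$$

where $\Gamma\in[0,5N]$ is the explicit function of the sensitivities in Equation 3. For $A\le N/2$ and $wT\ge N$, we prove $R_T^\star\asymp\sqrt{NwT}$ (Theorem 4).

Three ideas give the upper bound. First, only arms that have received unusually little attention get an exploration bonus. Second, the sensitivity vector is split into two layers, each managed by its own learner, and their decisions are merged into one random assignment. Third, the upper layer works recursively on a shortlist supplied by the lower layer. Adding a few random arms to this shortlist makes the cost of its mistakes depend on $w$ instead of $S$.

We describe the algorithm in §5, prove the bounds in §6, and evaluate them for several teams in §7.

## 2 Motivating Domains

The applications proposed in [8] illustrate why one would want the answer for every team.

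**COVID Test Allocation.** Tests of similar quality cover nearly all locations. Regret then comes from the few uncovered locations and from the small differences between tests.

**Hotel Recommendation.** Every hotel may receive a customer in every round. All regret then comes from the spread of the customers' sensitivities.

**Poaching Prevention.** A few rangers of unequal skill patrol many sites. Our result shows that, for long horizons and $A\le N/2$, the team matters only through the largest product of a subteam's size and its weakest member's sensitivity.

## 3 Related Work

The problem coincides with the position-based click model with known examination probabilities, studied by Lagrée et al. [13]. Their guarantees are instance-dependent. We use their pooled estimator, which they attribute to Komiyama et al. [11]. Lattimore et al. [14] prove an $O(\sqrt{A^3NT\ln T})$ upper bound for general click models, and an $\Omega(\sqrt{ANT})$ lower bound for unit sensitivities. Chen et al. [3] obtain $O(A\sqrt{NT})$. Their matching lower bound concerns a broader model with arbitrary losses for agent–arm pairs. These worst-case bounds do not depend on the sensitivities.

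Unit sensitivities give the semi-bandit problem on sets of size $A$. Its minimax regret is $\sqrt{ANT}$ for $A\le N/2$ [2, 14]. For $A>N/2$, Zimmert et al. [18] show that it is $(N-A)\sqrt{T\ln(N/(N-A))}$, using a lower bound of Koolen et al. [12]. These are the closest sharp results we know, and both rates are special cases of our formula. Variance-aware confidence intervals give rates that are optimal up to logarithms in the cascade model [16] and in multinomial logit models with position effects [4]. Arguments of that kind lead to $\sqrt{NST}$ up to logarithms, and we do not regard that rate as our contribution.

Several of our tools have precedents. Our exploration bonus adapts MOSS [1] and its anytime version [5]. Geometrically shrinking candidate sets appear in median elimination [6]. Random subsets of arms are used in bandits with many good arms [17]. Playing a random permutation with prescribed marginals is standard in online learning [9], and our first lower bound uses the usual change-of-measure method; see [7].

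## 4 Problem Statement

There are $N\ge2$ arms with unknown means $\mu\in[0,1]^N$, and $A\le N$ agents with known sensitivities $1\ge s_1\ge\dots\ge s_A>0$. We set $s_a=0$ for $A<a\le N$, so an assignment is a permutation $f$ of $\{1,\dots,N\}$. In round $t$ the planner chooses $f_t$ and observes conditionally independent rewards $\mathrm{Bern}(s_a\mu_{f_t(a)})$.

A *profile* is a nonincreasing vector with entries in $[0,1]$. For a profile $b$, let $\mathrm{OPT}_b(\mu)=\max_f\sum_ab_a\mu_{f(a)}$. The regret and the minimax expected regret are

$$R_T=\sum_{t=1}^T\Big(\mathrm{OPT}_s(\mu)-\sum_as_a\mu_{f_t(a)}\Big),\qquad R_T^\star=\inf_{\text{algorithms}}\ \sup_\mu\ \mathbb E R_T .$$

Expected regret is continuous in $\mu$, so restricting to $\mu\in(0,1)^N$ does not change $R_T^\star$.

**The complexity of a team.** Define

$$\lambda=\frac wN,\qquad \psi(x)=x\sqrt{\ln\frac{eN}{x}},\qquad m(v)=\#\{a:s_a>v\lambda\},$$

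with $\psi(0)=0$. Write $k^*=\min\{k,N-k\}$ and $m^*(v)=(m(v))^*$. Note that $m(v)\le N/v$. On $[0,N]$, the function $\psi$ is increasing, concave and subadditive. It satisfies $x\le\psi(x)\le N$, and $\psi(x)/x$ is decreasing.

Let $K$ be the least number in $[0,N]$ such that

$$\sum_{Kk/N<a\le k}(s_a-4\lambda)_+\le K\lambda\qquad\text{for all }k=1,\dots,N. \tag{2}$$

It exists because the left side is nonincreasing and right-continuous in $K$, and vanishes at $K=N$. Finally, set

$$\Gamma=\psi(K)+\int_0^4\psi(m^*(v))\,dv\ \le\ 5N. \tag{3}$$

The first term measures the exceptionally sensitive agents. The second measures the spread among the others.

**Notation.** The letters $C,c$ denote positive universal constants that may change from line to line. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\mathrm{top}_k(x)$ for the sum of the $k$ largest entries of $x$. Let

$$G_z=\{n:\mu_n>z\},\qquad\rho_k(f)=\mathrm{top}_k(\mu)-\sum_{a\le k}\mu_{f(a)}\in[0,k^*].$$

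One-round regret can be sliced by sensitivity or by mean:

$$\mathrm{OPT}_s(\mu)-\sum_as_a\mu_{f(a)}=\lambda\int_0^\infty\rho_{m(v)}(f)\,dv, \tag{4}$$

$$\mathrm{OPT}_b(\mu)-\sum_ab_a\mu_{f(a)}=\int_0^1\Big(\sum_{a\le|G_z|}b_a-\sum_{a:f(a)\in G_z}b_a\Big)dz. \tag{5}$$

Both integrands are nonnegative. If $s=u+b$ for profiles $u$ and $b$, then $\mathrm{OPT}_s=\mathrm{OPT}_u+\mathrm{OPT}_b$. The regret for $s$ is then the sum of the nonnegative regrets for $u$ and $b$.

## 5 Peel Algorithm

### 5.1 Algorithm Structure

We define the algorithm for a *relaxed game*. Let $P(s)$ be the convex hull of the coordinate permutations of $s$. In each round the learner picks $x_t\in P(s)$ and observes $Y_t\in[0,1]^N$ with

$$\mathbb E[Y_{t,n}\mid\text{past},x_t]=x_{t,n}\mu_n .$$

The coordinates of $Y_t$ may be dependent. The relaxed regret is $\bar R_T=\sum_{t\le T}(\mathrm{OPT}_s(\mu)-\langle x_t,\mu\rangle)$. Its terms are nonnegative, so for upper bounds we may let the game continue past $T$. *Epoch* $\ell\ge0$ consists of the rounds $2^\ell\le t<2^{\ell+1}$.

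**Algorithm 1: Peel$(s,p)$**, with parameter $p\ge4$.

1. Let $y$ be the least number at least $512$ with $\sum_a\min\{s_a,y\lambda\}\ge N\lambda$. Set $u_a=\min\{s_a,y\lambda\}$ and $b=s-u$.
2. Run the index policy Scout$(u,2p)$ of §5.3 on all arms. Call its action $x_t^u$.
3. If $b=0$, set $x_t^b=0$. Otherwise set $r=m(y)$ and $M=\max\{r,\lceil K/512\rceil\}$. In each epoch, form a shortlist of $4M$ arms as in §5.3, and run a fresh copy of Peel$((b_1,\dots,b_{4M}),p)$ on it. Call its action, extended by zeros, $x_t^b$.
4. Play $x_t=x_t^u+x_t^b$. Give the two learners the feedback $Y_{t,n}x^u_{t,n}/x_{t,n}$ and $Y_{t,n}x^b_{t,n}/x_{t,n}$, respectively, with $0/0=0$.

The number $y$ exists because $S\ge w$. The mean $\bar u$ of the entries of $u$ lies in $[\lambda,512\lambda]$. If $b\ne0$, then $b$ has exactly $r$ nonzero entries and $1\le r\le N/512$. Hence $4M\le N/64$, and the recursion terminates. Step 4 ensures that each learner faces a relaxed game for its own profile.

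### 5.2 Agent Allocation Strategy

By Rado's theorem [15], $x\in P(s)$ if and only if $\mathrm{top}_k(x)\le\sum_{a\le k}s_a$ for all $k$, with equality at $k=N$. Since $\mathrm{top}_k$ is subadditive, $x^u_t+x^b_t\in P(s)$.

In the original problem, the planner writes $x_t$ as a convex combination of permutations of $s$ and draws $f_t$ accordingly. The reward from arm $n$ then has conditional mean $x_{t,n}\mu_n$, as the relaxed game requires. Moreover, $\mathbb ER_T=\mathbb E\bar R_T$.

### 5.3 Update Rule

We define Scout$(u,p)$ for any nonzero profile $u$ with mean $\bar u$. Here $x_t$ and $Y_t$ denote its own actions and feedback. Let $j=\#\{a:u_a<\bar u/2\}$, and in epoch $\ell$ let $h=2^\ell\bar u/8$. The *exposure* and the estimate of arm $n$ are

$$E_{t,n}=\sum_{\tau<t}x_{\tau,n},\qquad\hat\mu_{t,n}=\min\Big\{1,\ \frac{1}{E_{t,n}}\sum_{\tau<t}Y_{\tau,n}\Big\}.$$

The bonus is

$$\beta(v)=\sqrt{\frac{8p}{v}\ln\frac{eNh}{\max\{j,1\}\,v}}\quad(0<v<h),\qquad\beta(v)=0\quad(v\ge h).$$

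Set $U_{t,n}=\min\{1,\hat\mu_{t,n}+\beta(E_{t,n})\}$ and $L_{t,n}=\max\{0,\hat\mu_{t,n}-\beta(E_{t,n})\}$. When $E_{t,n}=0$, set $U_{t,n}=1$ and $L_{t,n}=0$. Scout lists the arms as $\pi_t(1),\dots,\pi_t(N)$ in decreasing order of $U_{t,n}$ and plays $x_{t,\pi_t(a)}=u_a$.

The shortlist for epoch $0$ is arbitrary. The shortlist for epoch $\ell+1$ is the union of the following sets, padded to size $4M$.

- $\mathcal L_1=\{\pi_t(1),\dots,\pi_t(M)\}$, for the round $t$ of epoch $\ell$ that minimizes $U_{t,\pi_t(M)}$. Call this minimum $\theta$.
- $\mathcal L_2$ consists of the $2M$ arms with the largest values of $L_n=\max_{t\text{ in epoch }\ell}L_{t,n}$.
- $\mathcal L_3$ is an independent, uniformly random set of $M$ arms.

## 6 Theoretical Results

We first analyze the estimator and Scout, then the shortlist and Peel, and finally prove the lower bounds. Three auxiliary lemmas are proved in Appendix A.

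**Proposition 1 (Estimator Tails).** *In the relaxed game, let $D_n(v)=\sup\{|\hat\mu_{t,n}-\mu_n|:E_{t,n}\ge v\}$, with $\sup\emptyset=0$. For $v>0$, $z\ge0$ and $p\ge1$,*

$$\|(D_n(v)-z)_+\|_p\le C\sqrt{p/v}\;e^{-vz^2/(4p)}.$$

*Proof.* Let $Y\in[0,1]$ have mean $x\mu_n$, and let $|\eta|\le1$. Convexity gives

$$\mathbb Ee^{\eta(Y-x\mu_n)}\le\exp\big(x\mu_n(e^\eta-1-\eta)\big)\le e^{\eta^2x}.$$

Thus $\exp(\eta\sum_{\tau<t}(Y_{\tau,n}-x_{\tau,n}\mu_n)-\eta^2E_{t,n})$ is a supermartingale. For $0<d\le1$, Ville's maximal inequality with $\eta=\pm d/2$ gives $\mathbb P(D_n(v)>d)\le2e^{-vd^2/4}$. This also holds for $d>1$, since $D_n(v)\le1$. Hence $\mathbb P(D_n(v)>z+d)\le2e^{-vz^2/4}e^{-vd^2/4}$. Integrating against $pd^{p-1}$ proves the claim. ∎

The intervals $[L_{t,n},U_{t,n}]$ are too narrow to hold simultaneously. The next result controls the amounts by which they fail.

**Theorem 1 (Scout Concentration Bound).** *Fix $p\ge4$ and an epoch of Scout$(u,p)$. There are nonnegative random variables $W_n$ and $\epsilon_{t,n}$ such that, throughout the epoch,*

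$$L_{t,n}-W_n\le\mu_n\le U_{t,n}+W_n,\qquad U_{t,n}-\epsilon_{t,n}\le\min\{\mu_n,L_{t,n}\}. \tag{6}$$

*For $1\le k\le N$ and $B=\sum_{a\le k}u_a/\bar u$, they satisfy*

$$\|W_n\|_p\le C\sqrt{p/h},\qquad\|\mathrm{top}_k(W)\|_p\le C\sqrt{p/h}\,(\psi(k)+j), \tag{7}$$

$$\Big\|\sum_{t\text{ in epoch}}\ \sum_{a\le k}u_a\epsilon_{t,\pi_t(a)}\Big\|_p\le C\sqrt{ph}\,(\psi(B)+\psi(j)). \tag{8}$$

*Proof.* If $h<1$, take $W_n=\epsilon_{t,n}=1$. The sum in (8) is then $8hB$, and all the claims hold. Assume now that $h\ge1$. Call arm $n$ *young* at time $t$ if $E_{t,n}<h$, and *mature* otherwise.

*Mature arms.* Let $Z_n=\sup_{i\ge0}2^{(i+1)/4}D_n(2^ih)$. A mature arm has $U_{t,n}=L_{t,n}=\hat\mu_{t,n}$ and

$$|\hat\mu_{t,n}-\mu_n|\le\epsilon_{t,n}:=Z_n(h/E_{t,n})^{1/4}\le Z_n .$$

Proposition 1 gives, for $z\ge0$,

$$\|(Z_n-z)_+\|_p\le C\sum_{i\ge0}2^{-i/4}\sqrt{p/h}\,\exp\Big(-\frac{2^{(i-1)/2}hz^2}{4p}\Big)\le C\sqrt{p/h}\,e^{-hz^2/(6p)}.$$

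For $0<x\le N$, put $z_x=\sqrt{6p\ln(eN/x)/h}$. Since $\mathrm{top}_k(Z)\le kz_k+\sum_n(Z_n-z_k)_+$, we obtain

$$\|Z_n\|_p\le C\sqrt{p/h},\qquad\|(Z_n-z_x)_+\|_p\le C\sqrt{p/h}\,\frac xN,\qquad\|\mathrm{top}_k(Z)\|_p\le C\sqrt{p/h}\,\psi(k). \tag{9}$$

*Young arms.* At least $2^{\ell-1}$ rounds precede the epoch. An arm that received weight at least $\bar u/2$ in half of the preceding rounds is already mature. Every other arm spent more than half of them with the $j$ weakest agents. Therefore at most $2j$ arms are ever young during the epoch.

If $j=0$, set $V_n=0$. Otherwise let $v_i=2^{-i}h$ and

$$\beta_i=\sqrt{\frac{4p}{v_i}\ln\frac{eN2^{i-1}}{j}},\qquad V_n=\sum_{i\ge1}(D_n(v_i)-\beta_i)_+ .$$

Since $\beta\ge\beta_i$ on $[v_i,2v_i)$, a young arm with positive exposure has $|\hat\mu_{t,n}-\mu_n|\le\beta(E_{t,n})+V_n$. Proposition 1 gives

$$\|V_n\|_p\le C\sum_{i\ge1}\sqrt{\frac{p2^i}{h}}\,\frac{j}{N2^i}\le C\sqrt{p/h}\,\frac jN. \tag{10}$$

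Let $g=\min\{1,2\beta\}$ with $g(0)=1$. For young arms set $\epsilon_{t,n}=g(E_{t,n})+V_n$. Then (6) and (7) hold with $W_n=Z_n+V_n$.

*Accumulated error.* Let $Q=\sum_t\sum_{n\text{ young at }t}x_{t,n}\epsilon_{t,n}$. The function $g$ is nonincreasing, and exposure increments are at most $1\le h$. Hence

$$Q\le2j\Big(1+\int_0^hg\Big)+2h\sum_nV_n .$$

For $j\ge1$ we have $\int_0^hg\le C\sqrt{ph\ln(eN/j)}$, so

$$\|Q\|_p\le C\sqrt{ph}\,\psi(j). \tag{11}$$

Let $hB_n$ be the exposure that arm $n$ receives during the epoch from agents $a\le k$ while it is mature. Then $\sum_nB_n\le8B$. After any round $t$ that contributes to this exposure, its running total is at most $E_{t,n}+1\le2E_{t,n}$. Summing over those rounds,

$$\sum_tx_{t,n}(h/E_{t,n})^{1/4}\le\int_0^{hB_n}(2h/v)^{1/4}dv\le2hB_n^{3/4}.$$

The same sum is also at most $hB_n$. Write $Z_n\le z_B+(Z_n-z_B)_+$ and apply Hölder's inequality. The mature part of the sum in (8) is then at most

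$$8hBz_B+2h(8B)^{3/4}\Big(\sum_n(Z_n-z_B)_+^4\Big)^{1/4}.$$

By (9) and the triangle inequality in $L^{p/4}$, the last factor has $L^p$ norm at most $CN^{1/4}\sqrt{p/h}\,B/N\le C\sqrt{p/h}\,B^{1/4}$. The mature part thus has norm at most $C\sqrt{ph}\,\psi(B)$. Adding (11) proves (8). ∎

We next turn these estimates into a regret bound. Let $J(u)=\sum_{k<N}(u_k-u_{k+1})\psi(k^*)$.

**Theorem 2 (Scout Regret Bound).** *For $p\ge4$ and every $T$, Scout$(u,p)$ satisfies*

$$\|\bar R_T\|_p\le C\sqrt{p\bar uT}\,\big(\psi(j)+\min\{N,J(u)/\bar u\}\big).$$

*Proof.* It suffices to prove the bound for one epoch with $h$ in place of $\bar uT$, and then sum a geometric series. One round costs at most $\min\{N\bar u,J(u)\}$, which settles the case $h<1$.

Suppose $h\ge1$, and let $x^\star$ be an optimal permutation of $u$. Scout maximizes $\langle x,U_t\rangle$ over $P(u)$, so

$$\langle x^\star-x_t,\mu\rangle\le\langle x_t-x^\star,U_t-\mu\rangle. \tag{12}$$

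By (6), the right side is at most $\langle x_t,\epsilon_t\rangle+\langle x^\star,W\rangle$. Equations 7 and 8 with $k=N$ bound the norm of the epoch's regret by $CN\sqrt{ph}$.

For the other bound, separate the coordinates in (12). Over the epoch, young coordinates contribute at most $Q+2^\ell\langle x^\star,V\rangle$. By (10) and (11), this has norm at most $C\sqrt{ph}\,\psi(j)$.

For the mature coordinates, write

$$x_t-x^\star=\sum_{k<N}(u_k-u_{k+1})(\mathbf 1_{I_k}-\mathbf 1_{I_k^\star}),$$

where $I_k$ and $I_k^\star$ are the first $k$ arms of the two rankings. These sets differ in at most $2k^*$ elements. Mature coordinates therefore contribute at most $2^{\ell+1}\sum_k(u_k-u_{k+1})\,\mathrm{top}_{k^*}(Z)$. By (9), this has norm at most $C\sqrt{ph}\,J(u)/\bar u$. ∎

The following proposition is the main step beyond the rate $\sqrt{NST}$. It shows that confining the upper layer to the shortlist costs little, however large $\sum_ab_a$ is.

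**Proposition 2 (Shortlist Loss).** *Suppose $b\ne0$ in Peel$(s,p)$. Let $\mathcal L$ be the shortlist built from epoch $\ell$, and let $h=2^\ell\bar u/8$. Then $\Lambda_\ell=\mathrm{OPT}_b(\mu)-\mathrm{OPT}_b(\mu|_{\mathcal L})$ satisfies*

$$\|\Lambda_\ell\|_p\le C\lambda\Gamma\sqrt{p/h}\,\ln p .$$

*Proof.* Label the arms so that $\mu_1\ge\dots\ge\mu_N$. For $0\le z<\mu_1$, set

$$k_z=\min\{|G_z|,r\},\qquad\phi_z=\Big(1-\frac{|(\mathcal L_1\cup\mathcal L_2)\cap G_z|}{k_z}\Big)_+,\qquad\Phi=\int_0^{\mu_1}\phi_z\,dz.$$

By (5),

$$\Lambda_\ell=\int_0^{\mu_1}\ \sum_{|\mathcal L\cap G_z|<a\le k_z}b_a\ dz. \tag{13}$$

*Step 1: the random arms reduce the problem to bounding $\Phi$.* Lemma 1(i) gives $b_a\le2K\lambda/a$. If $\phi_z\le1/2$, the sum in (13) has at most $\phi_zk_z$ terms, each with $a>k_z/2$. It is then at most $4K\lambda\phi_z$. If $\phi_z>1/2$, the sum is at most $2\phi_z\Xi_z$, where

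$$\Xi_z=\sum_{X<a\le k_z}b_a,\qquad X=|\mathcal L_3\cap\{1,\dots,k_z\}|.$$

Let $\nu=\mathbb EX=Mk_z/N\ge Kk_z/(512N)$. We bound $\Xi_z$ on three ranges of $a$.

- Terms with $a>Kk_z/N$ total at most $K\lambda$, by (2).
- Terms with $\nu/2<a\le Kk_z/N$ total at most $CK\lambda$, since $b_a\le2K\lambda/a$.
- Terms with $a\le\nu/2$ exist only if $\nu\ge2$. They total at most $2K\lambda(1+\ln\nu)$ and appear only when $X<\nu/2$.

Chernoff bounds remain valid for sampling without replacement [10], so $\mathbb P(X<\nu/2)\le e^{-\nu/8}$. Since $(1+\ln\nu)e^{-\nu/(8p)}\le C\ln p$, we get $\|\Xi_z\|_p\le CK\lambda\ln p$. The set $\mathcal L_3$ is independent of $(\phi_z)_z$. Conditioning on the latter and applying Minkowski's inequality gives

$$\|\Lambda_\ell\|_p\le CK\lambda\,\|\Phi\|_p\ln p. \tag{14}$$

*Step 2: high levels.* Fix $k\in\{r,\dots,M\}$, and let

$$\mu'=\mu_{\lceil k/2\rceil},\qquad O_k=\frac1{2^\ell k}\sum_{t\text{ in epoch}}\ \sum_{a\le k}\epsilon_{t,\pi_t(a)}.$$

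Choose a round $t$ of the epoch in which $I=\{\pi_t(1),\dots,\pi_t(k)\}$ satisfies $\sum_{n\in I}\epsilon_{t,n}\le kO_k$. At least $k/2$ arms of $I$ have mean at most $\mu'$, and one of them has $\epsilon_{t,n}\le2O_k$. By (6), $\theta\le\mu'+2O_k$.

Every $n\in G_z\setminus\mathcal L_1$ has $W_n>z-\theta$, and $\phi_z\le|G_z\setminus\mathcal L_1|/|G_z|$. For $z\ge\mu'+4O_k$ we have $z-\theta\ge(z-\mu')/2$. Hence

$$\int_{\mu'}^{\mu_1}\phi_z\,dz\le4O_k+\int_{\mu'}^{\mu_1}\frac1{|G_z|}\sum_{n\in G_z}\mathbf 1\Big\{W_n>\frac{z-\mu'}2\Big\}dz.$$

Scout runs with parameter $2p$, so (7) and Markov's inequality give $\mathbb P(W_n>d)^{1/p}\le\min\{1,Cp/(hd^2)\}$. The last integral therefore has $L^p$ norm at most $C\sqrt{p/h}$.

*Step 3: low levels.* For $z<\mu'$, we have $\min\{|G_z|,k\}\ge\max\{k/2,k_z\}$. Thus

$$\phi_z\le\frac2k\big(\min\{|G_z|,k\}-\min\{|\mathcal L_2\cap G_z|,k\}\big),$$

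and integrating gives

$$\int_0^{\mu'}\phi_z\,dz\le\frac2k\big(\mathrm{top}_k(\mu)-\mathrm{top}_k(\mu|_{\mathcal L_2})\big).$$

Let $W^\circ$ be the $M$th largest entry of $W$. At least $M\ge k$ arms of $\mathcal L_2$ have $W_n\le W^\circ$. We can therefore replace each $n\in I\setminus\mathcal L_2$ by a distinct such arm $n'\in\mathcal L_2\setminus I$. It satisfies $\mu_{n'}\ge L_{n'}-W^\circ\ge L_{t,n}-W^\circ$. Using (6) and the fact that $I$ holds the $k$ largest indices,

$$\mathrm{top}_k(\mu|_{\mathcal L_2})\ge\sum_{n\in I}(U_{t,n}-\epsilon_{t,n})-kW^\circ\ge\sum_{n\le k}(\mu_n-W_n)-kO_k-kW^\circ .$$

Combine this with Step 2, Equation 7 and $W^\circ\le\mathrm{top}_M(W)/M$. We obtain

$$\Phi\le6O_k+\Theta_k,\qquad\text{where }\ \|\Theta_k\|_p\le C\sqrt{p/h}\,\frac{\psi(M)+j}{M}. \tag{15}$$

*Step 4: averaging over $k$.* Give weight $k(u_k-u_{k+1})$ to each $k<M$, and weight $Mu_M$ to $k=M$. The weights vanish for $k<r$, because $u_1=\dots=u_r$. Their total is $\sum_{a\le M}u_a=B\bar u$, with $B\ge M$. The weighted average of the $O_k$ is

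$$\frac1{8hB}\sum_t\sum_{a\le M}u_a\epsilon_{t,\pi_t(a)}.$$

Averaging (15), and using (8) and $\psi(B)/B\le\psi(M)/M$, we get

$$\|\Phi\|_p\le C\sqrt{p/h}\,\frac{\psi(M)+\psi(j)}M .$$

Since $M\le K+m(4)$, Lemma 1(ii) and (iv) give $\psi(M)+\psi(j)\le C\Gamma$. Substituting into (14) and using $K\le512M$ completes the proof. ∎

We can now state the improvement of Equation 1.

**Theorem 3 (Peel Regret Bound).** *For every team, every $\mu$ and every $T$, Peel$(s,4)$ satisfies*

$$\mathbb ER_T\le C\,\Gamma\sqrt{\lambda T}\le5C\sqrt{NwT}.$$

*For $\delta\in(0,1)$, let $p=\max\{4,\ln(2/\delta)\}$. Run Peel$(s,p)$ if $\Gamma\sqrt\lambda\ln p\le\sqrt{NS}$, and Scout$(s,p)$ otherwise. Then, with probability at least $1-\delta$,*

$$R_T\le C\sqrt{pT}\,\min\big\{\Gamma\sqrt\lambda\,\ln p,\ \sqrt{NS}\big\}. \tag{16}$$

*Proof.* Put $F=\sqrt{pT}\ln p$. The relaxed regret of Peel is the sum of Scout's regret, the shortlist losses, and the regrets of the recursive copies.

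Theorem 2 and Lemma 1(iv) bound the norm of Scout's regret by $C\Gamma\sqrt{p\lambda T}$. The shortlist loss in epoch $0$ is at most $C\Gamma\sqrt\lambda$, by Lemma 1(iii). The later losses total at most $\sum_{\ell:\,2^{\ell+1}\le T}2^{\ell+1}\Lambda_\ell$, which Proposition 2 controls. Together, these parts have norm at most $C_0\Gamma\sqrt\lambda\,F\le5C_0\sqrt{Nw}\,F$, for a universal $C_0$.

We show by induction on $N$ that $\|\bar R_T\|_p\le10C_0\sqrt{Nw}\,F$. There is nothing more to prove if $b=0$, which includes all $N<512$. Otherwise each recursive copy has $N'=4M\le N/64$ arms, and its profile has

$$w'=\max_aab_a\le\min\{w,2K\lambda\}.$$

Apply the induction hypothesis to each copy, conditionally on the history at its start. Since $\sum_{\ell:\,2^\ell\le T}2^{\ell/2}\le4\sqrt T$, the copies contribute a norm of at most

$$40C_0\sqrt{N'w'}\,F\le5C_0\sqrt{Nw}\,F.$$

This closes the induction. We also have $N'w'\le8MK\lambda\le C\Gamma^2\lambda$. Using this in the last display gives

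$$\|\bar R_T\|_p\le C\Gamma\sqrt\lambda\,F.$$

Taking $p=4$ proves the bound in expectation. For (16), Markov's inequality gives $\bar R_T\le e\|\bar R_T\|_p$ with probability at least $1-\delta/2$. By Lemma 1(iii), $R_T-\bar R_T$ is a sum of martingale differences bounded by $C\Gamma\sqrt\lambda$. Azuma's inequality bounds it by $C\Gamma\sqrt{p\lambda T}$ with probability at least $1-\delta/2$.

Finally, Scout$(s,p)$ plays permutations of $s$, so $R_T=\bar R_T$. Theorem 2 gives $\|R_T\|_p\le C\sqrt{pNST}$, and Markov's inequality applies again. ∎

We turn to lower bounds, one for each term of $\Gamma$. Write $H=\lambda T$. Both constructions include known good arms, so that exploring with the most sensitive agents is costly. From here on, exposures refer to the realized assignments $f_t$.

**Proposition 3 (Lower Bound from Sensitive Agents).** *Let $y\in\{0,4\}$, $\kappa\in(0,1/2]$, $b=(s-y\lambda)_+$ and $r=m(y)$. Suppose that $r\le\min\{N/2,2\kappa N\}$, that $H\ge\frac12\ln(e/\kappa)$, and that $\sum_{\kappa k<a\le k}b_a\ge\kappa N\lambda$ for some $k$. Then $R_T^\star\ge c\,\psi(\kappa N)\sqrt H$.*

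*Proof.* Let $q=\kappa^{1/4}$. Split $(\kappa k,k]$ into four intervals of the form $(qx,x]$. One of them carries at least a quarter of the sum. Replacing $k$ by $\min\{\lfloor x\rfloor,r\}$, we may assume that

$$1\le k\le r,\qquad\sum_{qk<a\le k}b_a\ge\kappa N\lambda/4. \tag{17}$$

Set $\Delta^2=\ln(e/\kappa)/(160H)\le1/80$. Fix $r-k+1$ arms of mean $\frac12+\Delta$, and call the others *candidates*. In instance $G$, the candidates in the set $G$ have mean $\frac12+2\Delta$, and the remaining candidates have mean $\frac12$. Let

$$B_n=\sum_{t\le T}b_{f_t^{-1}(n)},\qquad\chi_n=\min\{1,B_n/H\}.$$

Suppose an algorithm has expected regret at most $c_0\kappa N\Delta H$ on every instance. We derive a contradiction for a small universal $c_0$.

If $|G|=k-1$, exactly $r$ arms have mean above $\frac12$. By (5), the regret is at least $\Delta\sum_nB_n$, where the sum runs over the $N-r\ge N/2$ candidates outside $G$. The average of $\mathbb E_G\chi_n$ over those candidates is thus at most $2c_0\kappa$.

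Fix one such candidate $n$. Stop the process just before the rewards of the round in which the running value of $B_n$ first reaches $H$, or at the end if this never happens. The stopped history determines $\chi_n$. Its observations of arm $n$ have total exposure at most $(y+1)H\le5H$.

One observation at sensitivity $\sigma$ has $\chi^2$-divergence at most $16\sigma\Delta^2$ of instance $G\cup\{n\}$ from instance $G$. The squared likelihood ratio times $\exp(-16\Delta^2\cdot\text{exposure})$ is therefore a supermartingale under $G$. So the stopped likelihood ratio has second moment at most $e^{80H\Delta^2}=(e/\kappa)^{1/2}$. By Cauchy–Schwarz,

$$\mathbb E_{G\cup\{n\}}\chi_n\le(e/\kappa)^{1/4}\sqrt{\mathbb E_G\chi_n}.$$

Average over $G$ and $n$, and apply Jensen's inequality. For a uniformly random set $G'$ of $k$ candidates,

$$\mathbb E\sum_{n\in G'}\chi_n\le\eta qk,\qquad\eta=e^{1/4}\sqrt{2c_0}.$$

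Let $X$ count the arms of $G'$ with $B_n\ge H$. Markov's inequality gives $\mathbb P(X>qk)\le\eta$. Also,

$$\sum_{n\in G'}B_n\le T\sum_{a\le X}b_a+H\sum_{n\in G'}\chi_n .$$

Apply (5) on the levels $\frac12+\Delta<z<\frac12+2\Delta$, and then use (17):

$$\mathbb ER_T\ge\Delta\,\mathbb E\Big[T\sum_{X<a\le k}b_a-H\sum_{n\in G'}\chi_n\Big]\ge\Delta H\Big(\frac{(1-\eta)\kappa N}4-\eta k\Big).$$

Since $k\le2\kappa N$, this is at least $\kappa N\Delta H/8$ when $\eta\le1/18$. For small $c_0$ we have a contradiction. Finally, $\kappa N\Delta H=\psi(\kappa N)\sqrt{H/160}$. ∎

**Proposition 4 (Lower Bound from the Spread).** *For $v\in[0,4]$, let $d(v)=\min\{m(v)-m(8),\,N-m(v)\}$. If $H\ge\ln(eN)$, then*

$$R_T^\star\ge c\sqrt H\int_0^4\psi(d(v))\,dv .$$

*Proof.* Let $\gamma\ge32$ be a universal constant chosen below, and let $\alpha=\gamma^2H$. Give $m(8)$ fixed arms mean $1$. Give the other $N_0\ge7N/8$ arms independent $\mathrm{Beta}(\alpha,\alpha)$ means $\mu_n=\frac12+\xi_n$. Let $R$ be an algorithm's expected regret under this prior.

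Generate each reward as follows. With probability $s_a$, the agent reads the next entry of an i.i.d. $\mathrm{Bern}(\mu_n)$ sequence attached to its arm. Otherwise it receives $0$. We tell the learner whether a reading occurred, which can only help it.

*Posterior means.* Let $\zeta_n(i)$ be the posterior mean of $\xi_n$ after $i$ readings. This martingale starts at $0$ and converges to $\xi_n$. Its $i$th increment is at most $1/(2\alpha+i)$ in absolute value. The maximal form of Azuma's inequality gives

$$\mathbb P\Big(\max_{i\le\gamma H}|\zeta_n(i)|>z\Big)\le2e^{-2\gamma\alpha z^2},\qquad\mathbb P\Big(\sup_i|\zeta_n(i)|>z\Big)\le2e^{-\alpha z^2}. \tag{18}$$

*Heavily sampled arms.* Let $B$ be the expected number of the $N_0$ arms that receive more than $\gamma H$ readings. Each such arm is of at least one of the following three kinds.

1. Its mean exceeds $3/4$. By (18), this has probability at most $2e^{-\alpha/16}$.
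2. It has more than $\gamma H$ readings but exposure at most $9H$. This has probability at most $e^{(16-\gamma)H}$, because $\exp(\text{readings}-(e-1)\cdot\text{exposure})$ is a supermartingale.
3. Its mean is at most $3/4$ and its exposure exceeds $9H$. More than $H$ of this exposure comes from the layer $(s-8\lambda)_+$. That layer could use only arms of mean $1$, so each such arm causes regret at least $H/4$.

Since $N\le e^{H-1}$, we get $B\le3Ne^{-\gamma H/2}+4R/H\le1/\gamma+4R/H$. Using $\ln(e\gamma N)\le\gamma\ln(eN)\le\gamma H$,

$$\psi(B)\le\Big(\frac1\gamma+\frac{4R}H\Big)\sqrt{\ln(e\gamma N)}\le\frac{\psi(1)}{\sqrt\gamma}+\frac{4\sqrt\gamma\,R}{\sqrt H}. \tag{19}$$

*Regret at one level.* Fix $v$ with $d=d(v)\ge1$, and let $k=m(v)-m(8)$. Then $d=\min\{k,N_0-k\}$. Let $\zeta^t$ be the vector of posterior means of $\xi$ before round $t$. The likelihood factorizes over arms, so $\zeta^t_n$ is $\zeta_n$ evaluated at the current number of readings. Conditioning on the history gives

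$$\mathbb E\rho_{m(v)}(f_t)\ge\mathbb E\,\mathrm{top}_k(\xi)-\mathbb E\,\mathrm{top}_k(\zeta^t).$$

Lemma 3 bounds the first term below by $c_1\psi(d)/\sqrt\alpha$. For the second, use $\mathrm{top}_k(x)=\sum_nx_n+\mathrm{top}_{N_0-k}(-x)$ and $\mathbb E\zeta^t=0$ to get $\mathbb E\,\mathrm{top}_k(\zeta^t)\le\mathbb E\,\mathrm{top}_d(|\zeta^t|)$. Separate the heavily sampled arms from the rest, and apply Lemma 2 with each bound in (18). This gives

$$\mathbb E\,\mathrm{top}_d(|\zeta^t|)\le\frac{C_1}{\sqrt\alpha}\Big(\frac{\psi(d)}{\sqrt\gamma}+\psi(B)\Big).$$

The constants $c_1,C_1$ do not depend on $\gamma$. Choose $\gamma$ so that $2C_1/\sqrt\gamma\le c_1/2$. By (19),

$$\mathbb E\rho_{m(v)}(f_t)\ge\frac{c_1\psi(d(v))}{2\gamma\sqrt H}-\frac{4C_1R}{\sqrt\gamma\,H}.$$

This also holds when $d(v)=0$. Sum over $t$ and apply (4) on $[0,4]$:

$$R\ge\frac{c_1\sqrt H}{2\gamma}\int_0^4\psi(d(v))\,dv-\frac{16C_1}{\sqrt\gamma}R .$$

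Rearranging completes the proof. ∎

The two constructions together match Theorem 3.

**Theorem 4 (Minimax Regret).** *There are universal constants $c,C>0$ such that, for every $A\le N$ and every sensitivity vector,*

$$c\,\Gamma\sqrt{wT/N}\le R_T^\star\le C\,\Gamma\sqrt{wT/N}\qquad\text{whenever }wT\ge N\ln(eN).$$

*If $A\le N/2$, then*

$$c\sqrt{NwT}\le R_T^\star\le C\sqrt{NwT}\qquad\text{whenever }wT\ge N.$$

*Proof.* The upper bounds are Theorem 3. For the first lower bound we distinguish three cases.

If $K=0$, then $m(8)=0$ and $d=m^*$, so Proposition 4 suffices.

Suppose $K>0$ and $K\ge m(4)$. Then $K\ge m(4)\ge1$. The number $K/2$ violates (2), and $\ln(2eN/K)\le2H$. Proposition 3 therefore applies with $y=4$ and $\kappa=K/(2N)$, and gives $R_T^\star\ge c\,\psi(K)\sqrt H$. Moreover, $m^*(v)\le d(v)+m(8)\le d(v)+K$, so

$$\Gamma\le5\psi(K)+\int_0^4\psi(d(v))\,dv .$$

Proposition 4 covers the remaining term.

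Suppose finally that $K<m(4)$. Lemma 1(i) gives $4m(8)\le2K$. Hence $m(8)\le m(v)/2$ and $d(v)\ge m^*(v)/2$ for $v\le4$. By Lemma 1(ii), $\psi(K)\le\frac12\int_0^4\psi(m^*)$. Thus $\Gamma\le3\int_0^4\psi(d(v))\,dv$, and Proposition 4 suffices again.

For $A\le N/2$, choose $k$ with $ks_k=w$. Then $\sum_{k/2<a\le k}s_a\ge N\lambda/2$. Proposition 3 with $y=0$ and $\kappa=1/2$ gives $R_T^\star\ge cN\sqrt H=c\sqrt{NwT}$ whenever $H\ge1$. ∎

## 7 Results for Particular Teams

The table compares Equation 1, for fixed $\delta$ and large $T$, with Theorem 4. Constants are omitted. By Theorem 3, the last column is also attainable with probability $1-\delta$ for any fixed $\delta$.

| Team | Min-Width bound | Minimax regret |
|---|---|---|
| $s_a=1$, $A\le N/2$ | $A\sqrt{NT\ln T}$ | $\sqrt{ANT}$ |
| $s_a=1/a$, $A\le N/2$ | $A^2\sqrt{NT\ln T}$ | $\sqrt{NT}$ |
| $s_a=\sigma$, $N/2<A<N$ | $N^{3/2}\sqrt{T\ln T}$ | $(N-A)\sqrt{\sigma T\ln\frac{eN}{N-A}}$ |
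| $(1,\varepsilon,\dots,\varepsilon)$, $A=N$, $\frac1N\le\varepsilon\le\frac18$ | $\varepsilon^{-1}N^{3/2}\sqrt{T\ln T}$ | $\sqrt{(T/\varepsilon)\ln(e\varepsilon N)}$ |
| half $1$, half $1-\eta$, $A=N$, $\eta\le\frac12$ | $N^{3/2}\sqrt{T\ln T}$ | $\eta N\sqrt T$ |

The first two rows have $w=A$ and $w=1$. The third has $K=0$ and $\Gamma=(N/A)\psi(N-A)$. The fourth has $\lambda=\varepsilon$, $K=1/\varepsilon-4$ and $\Gamma=\psi(K)+3\psi(1)$. The fifth has $\lambda=1-\eta$, $K=0$ and $\Gamma=\psi(N/2)\,\eta/(1-\eta)$.

The first row, and the third with $\sigma=1$, recover the known rates of §3. The second row shows that $\sqrt{NST}$ can be too large by the unbounded factor $\sqrt{\ln A}$, even when arms far outnumber agents.

## 8 Discussion

For every team and every confidence level, the bound (16) is at most $C\sqrt{NST\ln(e/\delta)}$. Compared with Equation 1, it removes the ratio $s_1/s_A$, the term $\ln(NG(T,A))$ and the additive term, and it replaces $A$ by $S$. The bound in terms of $\Gamma$ goes further and cannot be improved in expectation beyond a constant.

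Our results have three limitations. The upper bounds hold for all horizons, but the matching lower bounds require the conditions on $T$ in Theorem 4. The lower bounds concern expected regret, and we do not claim that the dependence on $\delta$ is optimal. Finally, we have not optimized the constants or run experiments, so we make no claim about performance on small instances.

## 9 Conclusion

We determined how the minimax regret of a heterogeneous team depends on its sensitivities. For teams covering at most half of the arms, the single number $\max_kks_k$ decides the rate. For larger teams, the rate is given by $\Gamma$, which also accounts for how much the agents differ. One anytime algorithm attains both rates.

## Appendix A: Theory

### A.1 Properties of the Profile

**Lemma 1.** *The following statements hold.*

(i) *$a(s_a-4\lambda)_+\le2K\lambda$ for every $a$.*

(ii) *$\psi(m(4))\le\frac12\int_0^4\psi(m^*(v))\,dv$.*

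(iii) *The one-round regret of any assignment is at most $C\Gamma\sqrt\lambda$.*

(iv) *The lower layer $u$ of Peel satisfies $\psi(j)+\min\{N,J(u)/\bar u\}\le C\Gamma$.*

*Proof.* (i) If $K\ge N/2$, use $as_a\le N\lambda$. Otherwise the sum in (2) with $k=a$ has at least $a/2$ terms, each at least $(s_a-4\lambda)_+$.

(ii) For $v\in[2,4]$ we have $m(4)\le m(v)\le N/2$, so $m^*(v)\ge m(4)$.

(iii) By (4), the regret is at most $\lambda\int_0^\infty m^*(v)\,dv$. The integral over $[0,5]$ is at most $2\Gamma$, by (ii). For $v>5$, part (i) gives $m(v)\le2K/(v-4)$, and $m(v)=0$ for $v\ge1/\lambda$. Since $\lambda\le1$, the total is at most $C\Gamma\lambda\ln(e/\lambda)\le C\Gamma\sqrt\lambda$.

(iv) Suppose first that $y>512$, and choose $k$ with $ks_k=N\lambda$. Since $\sum_a\min\{s_a,512\lambda\}<N\lambda$, we must have $s_k>512\lambda$. Part (i) gives $2K\lambda\ge k(s_k-4\lambda)\ge N\lambda/2$. Thus $\Gamma\ge N/4$, and the claim follows.

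Now suppose that $y=512$. By (ii),

$$\frac{J(u)}{\bar u}\le\frac{J(u)}\lambda=\int_0^{512}\psi(m^*(v))\,dv\le C\Gamma .$$

Let $\tau=\bar u/\lambda\in[1,512]$ and $v\in[\tau/2,3\tau/4]$. Then $N-m(v)\ge j$. Also $N\tau\le Nv+512\,m(v)$, so $m(v)\ge N/2048$. Hence $m^*(v)\ge j/2048$ on a subinterval of $[0,512]$ of length at least $1/4$. The last display and the concavity of $\psi$ give $\psi(j)\le C\Gamma$. ∎

### A.2 Sums over Random Sets

**Lemma 2.** *Consider at most $N$ nonnegative random variables $Q_n$ with $\mathbb P(Q_n>z)\le2e^{-z^2/\sigma^2}$ for all $z\ge0$. If $\mathcal O$ is any random set of indices with $\mathbb E|\mathcal O|=B$, then $\mathbb E\sum_{n\in\mathcal O}Q_n\le C\sigma\psi(B)$.*

*Proof.* The case $B=0$ is trivial. Otherwise let $z=\sigma\sqrt{\ln(eN/B)}$. The expectation is at most

$$Bz+\sum_n\mathbb E(Q_n-z)_+\le Bz+CN\sigma e^{-z^2/\sigma^2}\le C\sigma\psi(B).\qquad∎$$

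### A.3 Order Statistics of the Prior

**Lemma 3.** *Let $\alpha\ge\ln(eN)$ and $7N/8\le N_0\le N$. Let $\xi_1,\dots,\xi_{N_0}$ be independent, with $\frac12+\xi_n\sim\mathrm{Beta}(\alpha,\alpha)$. For $1\le k<N_0$,*

$$\mathbb E\,\mathrm{top}_k(\xi)\ge c\,\psi(\min\{k,N_0-k\})/\sqrt\alpha .$$

*Proof.* The $\xi_n$ are symmetric, so $\mathbb E\,\mathrm{top}_k(\xi)=\mathbb E\,\mathrm{top}_{N_0-k}(\xi)$. We may thus assume $k\le N_0/2$. Form $k$ disjoint groups of $g=\lfloor N_0/k\rfloor\ge2$ variables. Since $\ln g\ge c\ln(eN/k)$, it suffices to show that the maximum of one group has mean at least $c\sqrt{(\ln g)/\alpha}$.

The density of $\xi_n$ is $\varphi(z)=\varphi(0)(1-4z^2)^{\alpha-1}$. It is largest at $0$, and the variance is at most $1/(8\alpha)$. Chebyshev's inequality therefore gives $\varphi(0)\ge c\sqrt\alpha$.

Let $z_0=\sqrt{(\ln g)/(32\alpha)}$, so that $16z_0^2\le1/2$, and write $q(z)=\mathbb P(\xi_n>z)$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$,

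$$q(z_0)\ge z_0\,\varphi(2z_0)\ge c\,z_0\sqrt\alpha\,e^{-32\alpha z_0^2}\ge c/g .$$

By symmetry, the expected maximum of a group equals

$$\int_0^\infty\big(1-(1-q(z))^g-q(z)^g\big)\,dz .$$

As a function of $q\in[0,1/2]$, the integrand is nonnegative, increasing, and at least $gq(1-q)^{g-1}$. Evaluating at $q=c/g$ shows that it is at least a universal constant for $z\in[0,z_0]$. The expected maximum is therefore at least $cz_0$. ∎
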